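# A Short Proof of the Equivalence of Inverse Kinematics and Distance Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** An articulated robot can be described by its joint angles or by distances between points on its joint axes. Marić et al. showed that, when successive axes are coplanar, the two descriptions have the same inverse kinematics solutions. In this paper, we give a shorter, self-contained proof of their theorem. The distances on a link determine a single rotation through one matrix equation, and the three columns of that equation are the three equations of forward kinematics. Existence and uniqueness of the joint angles follow together, with no case distinction. The argument covers chains and trees, position and direction goals, symmetric joint limits, and spherical obstacles.

## I. Introduction

The *inverse kinematics* (IK) problem asks which joint angles bring the end-effectors of a robot to a given goal. Its equations are trigonometric in the angles. They become quadratic if one marks two points on every joint axis and requires each link to keep the distances between its marked points. The result is an instance of the *distance geometry problem* (DGP).

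Distances cannot tell a link from its mirror image, so the DGP may have solutions that the robot cannot attain. Marić, Giamou, Hall, Khoubyarian, Petrović, and Kelly [1, Proposition 1] showed that this does not happen when successive axes are coplanar: the two solution sets are then in bijection.

In this paper, we prove their theorem by recovering the orientation of each link first and the joint angles afterwards. We make three contributions:

1. we express the kinematics of a link as one matrix equation;
2. we obtain the bijection by reading the three columns of that equation; and
3. we show that each angle can be computed from the two links meeting at its joint, independently of the other angles.

Section II discusses earlier work, and Section III proves the one lemma that we need. Section IV recalls the model and its constraints, with the main proof in Section IV-D. Section V examines the hypotheses.

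## II. Related Work

We first describe the existing proof and its uses, and then credit the classical ideas behind ours.

### A. Inverse Kinematics

Porta et al. [2] pose IK as the completion of a matrix of distances between points on the joint axes. The model and theorem considered here are those of Marić et al. [1]. The model was later used for convex optimization by Giamou et al. [3] and for learning by Limoyo et al. [4], both of whom refer back to [1]. We know of no other published proof of the theorem.

The proof in [1] treats injectivity and surjectivity separately. Injectivity is shown by contradiction, at a first joint where two configurations differ. For surjectivity, each angle is chosen to place one point of the next axis, using the frame built from the earlier angles. Coplanarity is then invoked to determine the fourth point of the link from the other three.

Both steps need those three points to be non-collinear. This fails, for example, when two axes meet at the origin of the second joint's frame. That case is handled for injectivity in a footnote of [1], and surjectivity needs a similar amendment. Our proof treats the four points together, so the case does not arise.

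### B. Distance Geometry

Liberti et al. [5] survey the DGP. Replacing hinged bodies with complete graphs is standard in rigidity theory. In particular, Borcea and Streinu [6] describe chains with coplanar successive hinges as *panel-and-hinge* chains. In [6, Section 5], they convert generic cycles of hinged bodies into linkages and note that the linkage also admits realizations with reversed simplices.

Our tools are classical. A Gram matrix determines a family of vectors up to an orthogonal map [7, Section 7.3]. Building a rotation from two vectors and their cross product is the TRIAD construction [8]. Reading the orientation of a body from points attached to it is the idea of natural coordinates [9]. Our contribution is the short route from these ideas to the theorem, and everything we use is proved below.

## III. Background

### A. Distance Geometry

**Problem 1** (Distance Geometry Problem). *Given a dimension $K$ and a graph $G=(V,E)$ with an interval on each edge, find points $\mathbf P=(\mathbf p_i)_{i\in V}$ in $\mathbb R^K$ such that $\|\mathbf p_i-\mathbf p_j\|$ lies in the interval of every edge $\{i,j\}$.*

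An exact distance is a one-point interval. A solution is called a *realization*. Two realizations are *equivalent* if they differ by an isometry of $\mathbb R^K$, reflections included. We take $K=3$ until Section IV-E. We write $\hat{\mathbf x},\hat{\mathbf y},\hat{\mathbf z}$ for the standard basis and $\mathbf R_z(\theta)$ for the rotation by $\theta$ about $\hat{\mathbf z}$.

### B. Gram Matrices

Distances determine inner products through the identity

$$
2(\mathbf a-\mathbf b)\cdot(\mathbf c-\mathbf d)=\|\mathbf a-\mathbf d\|^2+\|\mathbf b-\mathbf c\|^2-\|\mathbf a-\mathbf c\|^2-\|\mathbf b-\mathbf d\|^2. \tag{1}
$$

For vectors that span a plane, inner products in turn determine a rotation.

**Lemma 1.** *Let $\mathbf A,\mathbf B\in\mathbb R^{3\times m}$ satisfy $\mathbf A^{\mathsf T}\mathbf A=\mathbf B^{\mathsf T}\mathbf B$ and $\operatorname{rank}\mathbf A=2$. Then $\mathbf B=\mathbf R\mathbf A$ for exactly one $\mathbf R\in\mathrm{SO}(3)$.*

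*Proof.* Since $\|\mathbf A\mathbf c\|=\|\mathbf B\mathbf c\|$ for all $\mathbf c$, the rule $\mathbf A\mathbf c\mapsto\mathbf B\mathbf c$ is a well-defined linear isometry on the plane spanned by the columns of $\mathbf A$. It takes an orthonormal basis $\mathbf a_1,\mathbf a_2$ of that plane to an orthonormal pair $\mathbf b_1,\mathbf b_2$. Exactly one rotation extends it, namely the one that sends $\mathbf a_1\times\mathbf a_2$ to $\mathbf b_1\times\mathbf b_2$. ∎

## IV. Distance-Geometric Inverse Kinematics

A *configuration* $\boldsymbol\Theta$ is a list of joint angles, each taken modulo $2\pi$.

**Problem 2** (Inverse Kinematics). *Given a goal $\mathbf w$, find a configuration that places the end-effectors at $\mathbf w$ and obeys any joint limits and obstacle constraints.*

We denote the solution set by $\mathcal C_{\mathbf w}$. Sections IV-A and IV-B recall the graph $G$ that [1] associates with this problem.

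### A. Kinematic Model

The joints and end-effectors form a tree with root $o$ and with the end-effectors as leaves. We write $v\succ u$ when $v$ is a child of $u$. The *link* from $u$ to $v$ has a fixed offset $\mathbf p_{u,v}$ and a fixed rotation $\mathbf R_{u,v}$, and it turns about the axis of $u$ by an angle $\theta_{u,v}$.

Each node $v$ carries a frame $\mathbf R_v$ and two points $\mathbf p_v,\mathbf p_{\tilde v}$, which span its axis. At the root, $\mathbf R_o=\mathbf I$, $\mathbf p_o=\mathbf 0$, and $\mathbf p_{\tilde o}=\hat{\mathbf z}$. For $v\succ u$, the forward kinematics are

$$
\mathbf R_v=\mathbf R_u\mathbf R_z(\theta_{u,v})\mathbf R_{u,v}, \tag{2a}
$$

$$
\mathbf p_v=\mathbf p_u+\mathbf R_u\mathbf R_z(\theta_{u,v})\mathbf p_{u,v}, \tag{2b}
$$

$$
\mathbf p_{\tilde v}=\mathbf p_v+\mathbf R_v\hat{\mathbf z}. \tag{2c}
$$

We follow two conventions of [1], and Section V-A shows that both are needed. First, successive axes are distinct lines, because the proof in [1] merges coaxial neighbours. Second, every link has its own angle. In a chain, $\theta_{u,v}$ is the angle called $\theta_u$ in [1]. In a tree, sibling links turn independently, as in the experiments of [1].

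For each $v\succ u$, define a constant matrix and a matrix of point differences:

$$
\begin{aligned}
\mathbf A_v&=\big[\ \mathbf R_{u,v}^{\mathsf T}\hat{\mathbf z},\quad \mathbf R_{u,v}^{\mathsf T}\mathbf p_{u,v},\quad \hat{\mathbf z}\ \big],\\
\mathbf B_v&=\big[\ \mathbf p_{\tilde u}-\mathbf p_u,\quad \mathbf p_v-\mathbf p_u,\quad \mathbf p_{\tilde v}-\mathbf p_v\ \big].
\end{aligned}
$$

By (2a), $\mathbf R_v\mathbf R_{u,v}^{\mathsf T}=\mathbf R_u\mathbf R_z(\theta_{u,v})$. The points and frames of every configuration therefore satisfy

$$
\mathbf B_v=\mathbf R_v\mathbf A_v. \tag{3}
$$

The graph $G$ joins $u,\tilde u,v,\tilde v$ by six *link edges*. Their lengths are the corresponding distances among $\mathbf 0$, $\hat{\mathbf z}$, $\mathbf p_{u,v}$, and $\mathbf p_{u,v}+\mathbf R_{u,v}\hat{\mathbf z}$. By (1), any four points with these distances satisfy

$$
\mathbf B_v^{\mathsf T}\mathbf B_v=\mathbf A_v^{\mathsf T}\mathbf A_v. \tag{4}
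$$

### B. Constraints

*1) Base structure:* The vertices $o,x,y$, and $z=\tilde o$ are joined by the six distances among $\mathbf 0,\hat{\mathbf x},\hat{\mathbf y},\hat{\mathbf z}$. By (1), they form an orthonormal frame in every realization. Each equivalence class thus has exactly one *canonical* member, in which they occupy these four positions.

*2) End-effector goals:* With the base in this position, (1) gives the coordinates of any point from its four distances to the base. Prescribing those distances therefore *pins* a vertex to a chosen location. A position goal pins a leaf $v$, and a direction goal pins both $v$ and $\tilde v$.

*3) Joint limits:* As in [1], the limits allowed are those expressed by an interval on a distance across a joint. For two points off the axis, one on each side of the joint, the squared distance has the form $\alpha-\beta\cos(\theta_{u,v}-\theta_0)$ with $\beta>0$. An upper or lower bound on it is a limit symmetric about $\theta_0$ or $\theta_0+\pi$, respectively.

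*4) Obstacle avoidance:* The centre of a spherical obstacle of radius $\rho$ is a pinned vertex. It is joined to the points of the robot by edges with interval $[\rho,\infty)$, and to the other centres by their known distances.

Let $Q(\boldsymbol\Theta)$ consist of the points given by (2), together with the base points and obstacle centres in their fixed positions. Each link moves rigidly, so $Q(\boldsymbol\Theta)$ always satisfies the link edges. Every other edge either joins two fixed points or restates a requirement of Problem 2. Hence

$$
\boldsymbol\Theta\in\mathcal C_{\mathbf w}\iff Q(\boldsymbol\Theta)\text{ is a canonical realization of }G. \tag{5}
$$

### C. Solution Recovery

To pass from points back to angles, we solve (3) on each link and then solve (2a) at each joint. Choose $\mathbf c_1,\mathbf c_2$ in advance so that the vectors $\mathbf a_i=\mathbf A_v\mathbf c_i$ are orthonormal, and put $\mathbf b_i=\mathbf B_v\mathbf c_i$. The two steps are

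$$
\begin{aligned}
\mathbf R_v&=[\mathbf b_1,\ \mathbf b_2,\ \mathbf b_1\times\mathbf b_2]\,[\mathbf a_1,\ \mathbf a_2,\ \mathbf a_1\times\mathbf a_2]^{\mathsf T},\\
\mathbf R_z(\theta_{u,v})&=\mathbf R_u^{\mathsf T}\mathbf R_v\mathbf R_{u,v}^{\mathsf T}.
\end{aligned} \tag{6}
$$

The first line is the rotation of Lemma 1. The angles may be computed in any order, and the proof below shows that the procedure always succeeds.

### D. Equivalence to Distance Geometry

**Proposition 1** (IK ≡ DGP, Marić et al. [1]). *Assume that $\mathbf p_u,\mathbf p_{\tilde u},\mathbf p_v,\mathbf p_{\tilde v}$ are coplanar on every link $v\succ u$ of the robot. For any goal $\mathbf w$, let $\mathcal G$ be the set of equivalence classes of realizations of $G$. Then $Q$ induces a bijection $\mathcal C_{\mathbf w}\to\mathcal G$.*

*Proof.* By (5), it is enough to show that each canonical realization $\mathbf P$ equals $Q(\boldsymbol\Theta)$ for exactly one $\boldsymbol\Theta$.

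The two axes of a link are coplanar and distinct, so $\operatorname{rank}\mathbf A_v=2$. Form $\mathbf B_v$ from $\mathbf P$. By (4) and Lemma 1, there is exactly one $\mathbf R_v\in\mathrm{SO}(3)$ with $\mathbf B_v=\mathbf R_v\mathbf A_v$. Put $\mathbf R_o=\mathbf I$, and read this equation one column at a time.

- The third column says $\mathbf p_{\tilde v}-\mathbf p_v=\mathbf R_v\hat{\mathbf z}$, which is (2c). This also holds at the root, because $\mathbf P$ is canonical.
- The first column, with (2c) at $u$, says $\mathbf R_u\hat{\mathbf z}=\mathbf R_v\mathbf R_{u,v}^{\mathsf T}\hat{\mathbf z}$. The rotation $\mathbf R_u^{\mathsf T}\mathbf R_v\mathbf R_{u,v}^{\mathsf T}$ thus fixes $\hat{\mathbf z}$, so it equals $\mathbf R_z(\theta_{u,v})$ for exactly one angle $\theta_{u,v}$. This is (2a).
- The second column says $\mathbf p_v-\mathbf p_u=\mathbf R_v\mathbf R_{u,v}^{\mathsf T}\mathbf p_{u,v}$, which by (2a) is (2b).

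Hence $\mathbf P=Q(\boldsymbol\Theta)$. Any configuration with the points $\mathbf P$ satisfies (3), so it has these same frames $\mathbf R_v$ and, by (2a), these same angles. ∎

### E. Special Cases

*Planar robots.* For $K=2$, the base is $o,x,y$, the points $\mathbf p_{\tilde v}$ are omitted, and each link is one edge of length $\|\mathbf p_{u,v}\|>0$. Only the second column of (3) remains. It determines $\mathbf R_v$, because exactly one planar rotation takes a nonzero vector to a given vector of the same length. Every element of $\mathrm{SO}(2)$ has a unique angle, so (2a) and (2b) follow as before.

*Spherical joints.* Two revolute joints with a common origin and different axes have $\mathbf p_{u,v}=\mathbf 0$. The matrix $\mathbf A_v$ then has a zero column but still has rank two, so the proof applies unchanged.

*Additional points.* A tool point or collision point in the plane of a link, joined to the other points of that link, adds one column to $\mathbf A_v$ and $\mathbf B_v$. The rank remains two, and the new column of (3) places the point correctly.

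## V. Conclusion

We have reduced the equivalence of IK and the DGP to the equation $\mathbf B_v=\mathbf R_v\mathbf A_v$. Coplanarity is used once, to give $\mathbf A_v$ rank two. The equation then has exactly one solution in $\mathrm{SO}(3)$, which yields both directions of the bijection and the recovery formula (6).

### A. Limitations

If the axes of a link are skew, then $\mathbf A_v$ is invertible. By (4), the matrix $\mathbf B_v\mathbf A_v^{-1}$ is orthogonal, but its determinant may be $-1$. Our proof then shows that a canonical realization comes from a configuration exactly when $\det\mathbf B_v=\det\mathbf A_v$ on every skew link. This is the orientation condition noted in [1] and [6].

The two conventions of Section IV-A are required by the statement itself. If two successive axes coincide, the angle between their frames either moves no point or can be cancelled at the next joint, so $Q$ is not injective.

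If sibling links were forced to share one angle, as the symbol $\theta_u$ in [1] might suggest, surjectivity would fail. Attach two leaves to the root, with offsets $\hat{\mathbf x}$ and $\hat{\mathbf y}$ and with all axes parallel to $\hat{\mathbf z}$. Give them the position goals $\hat{\mathbf x}$ and $-\hat{\mathbf y}$. The angles $0$ and $\pi$ produce a realization of $G$, but no common angle reaches both goals. For such robots, Proposition 1 identifies the IK solutions with the realizations whose sibling angles in (6) agree.

### B. Future Work

Formula (6) is exact on realizations, whereas numerical solvers satisfy the distance constraints only approximately. It would be useful to compare its accuracy on such inputs with that of the sequential recovery procedure in [1], especially when successive axes nearly coincide.
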